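\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}

\def\X{{\bf X}}
\def\R{{\mathbb R}}
\def\oR{\overline{\R}}
\def\B{{\mathbb B}}
\def\C{{\cal C}}
\def\M{{\cal M}}
\def\O{{\cal O}}
\def\ox{{\bar x}}
\def\ov{{\bar v}}
\def\omu{{\bar\mu}}
\def\hf{{\widehat f}}
\def\la{\langle}
\def\ra{\rangle}
\def\sub{\partial}
\def\d{{\rm d}}
\def\gph{{\rm gph}\,}
\def\epi{{\rm epi}\,}
\def\ri{{\rm ri}\,}
\def\rge{{\rm rge}\,}
\def\para{{\rm par}\,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

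\begin{document}

\begin{center}
{\bf A SHORT PROOF OF STRICT TWICE EPI-DIFFERENTIABILITY OF\\ $\C^2$-PARTLY SMOOTH FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
Hang and Sarabi proved that a prox-regular, subdifferentially continuous, $\C^2$-partly smooth function is strictly twice epi-differentiable, and has a strictly proto-differentiable subgradient mapping, near any subgradient in the relative interior of its subdifferential. They also computed both derivatives. We give a short and self-contained proof of the whole statement. The Lagrangian of the active manifold lies below the function, with equality on the manifold, for an open set of multipliers. Both assertions then follow from Taylor's formula for this Lagrangian. No result of second-order variational analysis is used.\\[1ex]
{\bf Keywords.} $\C^2$-partial smoothness, prox-regularity, strict twice epi-differentiability, strict proto-differentiability, Lagrangian.\\[1ex]
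{\bf Mathematics Subject Classification} 49J52, 49J53, 90C31
}

\section{Introduction}

This note concerns second-order properties of {\em $\C^2$-partly smooth} functions. These functions, introduced by Lewis \cite{Lew02}, are smooth along an active manifold and sharp across it. Under prox-regularity and a relative interior condition, the manifold is identifiable \cite{HaL04,DrL12}, and the restriction of the function to it determines the graph of the subgradient mapping locally \cite{LeZ13}. In the same setting, the main theorem of Hang and Sarabi \cite[Theorem~3.10]{HaS24} establishes strict twice epi-differentiability of the function and strict proto-differentiability of its subgradient mapping at all nearby points of that graph, with formulas for the derivatives.

Their proof starts from the second-order theory of decomposable functions in \cite{HaS23}, applied to the indicator function of the manifold. It passes to subgradient mappings by a theorem of Poliquin and Rockafellar \cite{pr2}, transfers the conclusion by the graph representation of Lewis and Zhang \cite{LeZ13}, and returns to functions by \cite{pr2} and an integration argument. Nearby points are reached by showing that each hypothesis is stable.

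Our aim is to replace this chain by one inequality. If the manifold is given by $\Phi=0$ and the function $f$ agrees on it with a smooth function $\hf$, then
\begin{equation}\label{intro}
\hf(u)+\la y,\Phi(u)\ra\le f(u)
\end{equation}
for all $u$ near the reference point and {\em all $y$ near the reference multiplier}. Equality on the manifold gives the upper epi-limit of the second-order difference quotients. The freedom in $y$ gives the lower epi-limit, and it also produces all the nearby subgradients. The proof needs only the definitions, the inverse function theorem, the Lagrange multiplier rule, and Taylor's formula.

Inequality \eqref{intro} is a form of linear growth away from the active manifold, a known phenomenon; see \cite{Lew02}, \cite[Theorem~D.2]{DDC19}, and \cite{LeT22}. The work closest to our first-order step is that of Wu, Lee, and Xie \cite[Lemma~3.5 and Theorem~3.6]{WLX26}, who derive identifiability and linear growth directly from prox-regularity in their study of error bounds. Lemma~\ref{lem:sharp} below is a sequential version of their growth estimate, and its proof, which we give in full, uses their mechanism. What we add is the direct passage from this first-order fact, through \eqref{intro}, to the full second-order theorem.

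Section~\ref{sect:tools} collects the definitions and the calculus we need. Section~\ref{sect:main} contains the proof, followed by a comparison with earlier arguments and comments on the hypotheses.

\section{Tools from Variational Analysis and Calculus}\label{sect:tools}

Let $\X$ be a finite-dimensional Hilbert space and $\oR=\R\cup\{\pm\infty\}$. We write $\B_r(x)$ for the closed ball with center $x$ and radius $r$. For $C\subset\X$, we denote by $\delta_C$ its indicator function, by $\ri C$ its relative interior, and by $\para C$ the subspace parallel to its affine hull. Our terminology is that of \cite{rw}.

Sets $C^k$ converge to $C$ if each point of $C$ is the limit of points chosen in $C^k$ for all large $k$, and each limit of points chosen in $C^k$ along a subsequence lies in $C$. Functions $\varphi^k$ epi-converge to $\varphi$ if their epigraphs converge. Equivalently \cite[Proposition~7.2]{rw}, for every $w$,
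\begin{equation}\label{epi}
\begin{cases}
\liminf_{k}\varphi^k(w^k)\ge\varphi(w)&\text{for every sequence } w^k\to w,\\
\limsup_{k}\varphi^k(w^k)\le\varphi(w)&\text{for some sequence } w^k\to w.
\end{cases}
\end{equation}

Let $f:\X\to\oR$ be finite at $x$. Its subdifferential $\sub f(x)$ consists of the vectors $v$ for which $(v,-1)$ is a limiting normal to $\epi f$ at $(x,f(x))$. If $h$ is a $\C^1$-smooth function, then
\begin{equation}\label{touch}
h\le f\ \text{ near } x\ \text{ and }\ h(x)=f(x)\quad\Longrightarrow\quad\nabla h(x)\in\sub f(x),
\end{equation}
because $\epi f$ is locally contained in $\epi h$, so that $(\nabla h(x),-1)$ is even a regular normal.

For $v\in\sub f(x)$ and $t>0$, put
$$
\Delta_t^2f(x,v)(w)=\frac{f(x+tw)-f(x)-t\la v,w\ra}{\frac12t^2}
\quad\text{and}\quad
G_t(x,v)=\frac{\gph\sub f-(x,v)}{t}.
$$
The second subderivative $\d^2f(x,v)(w)$ is the lower limit of $\Delta^2_tf(x,v)(w')$ as $t\searrow0$ and $w'\to w$. The graphical derivative $D(\sub f)(x,v)$ is the mapping whose graph is the outer limit of $G_t(x,v)$ as $t\searrow0$. Now consider sequences
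\begin{equation}\label{seq}
t_k\searrow0\quad\text{and}\quad(x^k,v^k)\to(x,v)\ \text{ with }\ (x^k,v^k)\in\gph\sub f.
\end{equation}
The mapping $\sub f$ is {\em strictly proto-differentiable} at $x$ for $v$ if the sets $G_{t_k}(x^k,v^k)$ converge to one and the same limit for all sequences \eqref{seq}. The function $f$ is {\em strictly twice epi-differentiable} at $x$ for $v$ if the functions $\Delta^2_{t_k}f(x^k,v^k)$ epi-converge to one and the same limit for all sequences \eqref{seq} with $f(x^k)\to f(x)$. The choice $(x^k,v^k)=(x,v)$ shows that these limits are then $\gph D(\sub f)(x,v)$ and $\d^2f(x,v)$, respectively.

The function $f$ is {\em prox-regular} at $\ox$ for $\ov\in\sub f(\ox)$ if it is locally lower semicontinuous at $\ox$ and there are $\epsilon>0$ and $\rho\ge0$ such that
\begin{equation}\label{prox}
f(u)\ge f(x)+\la v,u-x\ra-\tfrac\rho2\|u-x\|^2\quad\text{for all } u\in\B_\epsilon(\ox)
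\end{equation}
whenever $(x,v)\in\B_\epsilon(\ox,\ov)\cap\gph\sub f$ and $f(x)\le f(\ox)+\epsilon$. It is {\em subdifferentially continuous} at $\ox$ for $\ov$ if $f(x)\to f(\ox)$ as $(x,v)\to(\ox,\ov)$ in $\gph\sub f$. When both properties hold, we decrease $\epsilon$ so that \eqref{prox} is valid for every $(x,v)\in\B_\epsilon(\ox,\ov)\cap\gph\sub f$.

We use Taylor's formula with a moving base point. If $a^k\to a$, $h^k\to h$, and $t_k\searrow0$, then
\begin{equation}\label{T1}
\frac{F(a^k+t_kh^k)-F(a^k)}{t_k}\to\nabla F(a)h
\end{equation}
for every mapping $F$ that is $\C^1$-smooth around $a$, and
\begin{equation}\label{T2}
\frac{F(a^k+t_kh^k)-F(a^k)-t_k\la\nabla F(a^k),h^k\ra}{\frac12t_k^2}\to\nabla^2F(a)(h,h)
\end{equation}
for every real-valued $F$ that is $\C^2$-smooth around $a$.

Finally, a set $\M\subset\X$ is a $\C^2$-smooth manifold around $\ox\in\M$ if there are an open neighborhood $\O$ of $\ox$ and a $\C^2$-smooth mapping $\Phi:\O\to\R^m$ with
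\begin{equation}\label{mfold}
\M\cap\O=\{u\in\O\mid\Phi(u)=0\}\quad\text{and}\quad\nabla\Phi(\ox)\ \text{ surjective}.
\end{equation}
We shrink $\O$ so that $\nabla\Phi$ is surjective throughout $\O$. The tangent and normal spaces at $x\in\M\cap\O$ are $T_\M(x)=\ker\nabla\Phi(x)$ and $N_\M(x)=T_\M(x)^\perp=\rge\nabla\Phi(x)^*$. The following retraction onto $\M$ is standard; compare \cite[Lemma~2.1]{WLX26}.

\begin{Lemma}[retraction]\label{lem:R}
There are an open neighborhood $\O'\subset\O$ of $\ox$ and a $\C^1$-smooth mapping $R:\O'\to\M\cap\O$ such that
\begin{enumerate}
\item $u-R(u)\in N_\M(\ox)$ for all $u\in\O'$;
\item $R(x)=x$ and $\nabla R(x)w=w$ for all $x\in\M\cap\O'$ and $w\in T_\M(x)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $T_\M(\ox)$. The mapping $\Psi(u)=(Pu,\Phi(u))$ into $T_\M(\ox)\times\R^m$ has an invertible derivative at $\ox$, so it is a local diffeomorphism there. For $u$ near $\ox$, set $R(u)=\Psi^{-1}(Pu,0)$. Then $\Phi(R(u))=0$ and $P(u-R(u))=0$, which gives (a). For $x\in\M$ near $\ox$ we have $\Psi(x)=(Px,0)$, and hence $R(x)=x$. For $w\in T_\M(x)$, the chain rule gives $\nabla\Psi(x)\nabla R(x)w=(Pw,0)=\nabla\Psi(x)w$, and hence $\nabla R(x)w=w$.
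\end{proof}

\section{Strict Twice Epi-Differentiability via Lagrangian Minorants}\label{sect:main}

We first recall the class of functions under study, in the form used in \cite{HaS24}.

\begin{Definition}[$\C^2$-partial smoothness, cf.\ \cite{Lew02,LeZ13}]\label{def:ps}
Let $\M$ be a $\C^2$-smooth manifold around $\ox$. We call $f:\X\to\oR$ {\em $\C^2$-partly smooth} at $\ox$ relative to $\M$ when
\begin{enumerate}
\item $f$ agrees on $\M$ near $\ox$ with a function $\hf$ that is $\C^2$-smooth around $\ox$, called a representative of $f$;
\item $f$ is subdifferentially regular and has a subgradient at each point of $\M$ near $\ox$;
\item $\para\sub f(\ox)=N_\M(\ox)$;
\item $\sub f(p^k)\to\sub f(\ox)$ whenever $p^k\to\ox$ in $\M$.
\end{enumerate}
\end{Definition}

The following are exactly the hypotheses of \cite[Theorem~3.10]{HaS24}.

\begin{Assumption}\label{ass}
The function $f$ is $\C^2$-partly smooth at $\ox$ relative to the manifold $\M$ in \eqref{mfold}, and $\hf$ is any representative of $f$. Moreover, $\ov\in\ri\sub f(\ox)$, and $f$ is prox-regular and subdifferentially continuous at $\ox$ for $\ov$.
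\end{Assumption}

We choose $\O$ so small that $\hf$ is $\C^2$-smooth on $\O$ and equals $f$ on $\M\cap\O$, and then take $\O'$ and $R$ from Lemma~\ref{lem:R}. The Lagrangian
$$
L(u,y)=\hf(u)+\la y,\Phi(u)\ra,\qquad(u,y)\in\O\times\R^m,
$$
is $\C^2$-smooth jointly in $(u,y)$, and
\begin{equation}\label{onM}
L(u,y)=f(u)\quad\text{for all } u\in\M\cap\O\ \text{ and }\ y\in\R^m.
\end{equation}
The equation $v=\nabla_xL(x,\mu)$, that is, $\nabla\Phi(x)^*\mu=v-\nabla\hf(x)$, has at most one solution $\mu$. When the solution exists, it equals
$$
\Lambda(x,v):=\big(\nabla\Phi(x)\nabla\Phi(x)^*\big)^{-1}\nabla\Phi(x)\big(v-\nabla\hf(x)\big).
$$
The mapping $\Lambda$ is $\C^1$-smooth on $\O\times\X$.

The relative interior condition and properties (c) and (d) of Definition~\ref{def:ps} enter only through the next lemma, whose argument is that of \cite[Section~3]{WLX26}.

\begin{Lemma}[sharpness]\label{lem:sharp}
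Let Assumption~{\rm\ref{ass}} hold. Suppose that $u^k\to\ox$, $g^k\to\ov$, and
\begin{equation}\label{flat}
f(u^k)\le f(p^k)+\la g^k,u^k-p^k\ra\quad\text{for all large } k,\quad\text{where } p^k:=R(u^k).
\end{equation}
Then $u^k\in\M$ for all large $k$.
\end{Lemma}

\begin{proof}
Otherwise we may pass to a subsequence along which $u^k\ne p^k$ and the unit vectors $e^k:=(u^k-p^k)/\|u^k-p^k\|$ converge to some $e$. By Lemma~\ref{lem:R}(a), $e\in N_\M(\ox)=\para\sub f(\ox)$. Since $\ov\in\ri\sub f(\ox)$, there is $c\in(0,\epsilon)$ with $\ov+ce\in\sub f(\ox)$. Since $p^k\to\ox$ in $\M$, Definition~\ref{def:ps}(d) provides $z^k\in\sub f(p^k)$ with $z^k\to\ov+ce$. For large $k$, inequality \eqref{prox} applies to the pair $(p^k,z^k)$. Together with \eqref{flat}, it gives
$$
\la z^k,u^k-p^k\ra-\tfrac\rho2\|u^k-p^k\|^2\le f(u^k)-f(p^k)\le\la g^k,u^k-p^k\ra.
$$
Thus $\la z^k-g^k,e^k\ra\le\frac\rho2\|u^k-p^k\|$. In the limit we obtain $c\le0$, a contradiction.
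\end{proof}

Two choices of $g^k$ in this lemma yield inequality \eqref{intro} and the local description of $\gph\sub f$. The latter is due to Lewis and Zhang \cite[Corollary~5.2]{LeZ13}.

\begin{Proposition}[Lagrangian minorants]\label{prop:L}
Let Assumption~{\rm\ref{ass}} hold and put $\omu=\Lambda(\ox,\ov)$. There are open neighborhoods $W\subset\O'\times\R^m$ of $(\ox,\omu)$ and $U\subset\O'\times\X$ of $(\ox,\ov)$ such that
\begin{enumerate}
\item $L(u,y)\le f(u)$ for all $(u,y)\in W$;
\item a pair $(x,v)\in U$ lies in $\gph\sub f$ if and only if $x\in\M$ and $v=\nabla_xL(x,\mu)$ for some $\mu$ with $(x,\mu)\in W$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Suppose first that $(x,v)\in\gph\sub f$ is close to $(\ox,\ov)$ and that $x\in\M$. By \eqref{prox}, the point $x$ is a local minimizer of $\hf-\la v,\cdot\ra+\frac\rho2\|\cdot-x\|^2$ subject to $\Phi=0$. The Lagrange multiplier rule therefore gives
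\begin{equation}\label{mult}
v=\nabla_xL\big(x,\Lambda(x,v)\big).
\end{equation}
In particular, $\ov=\nabla_xL(\ox,\omu)$.

If no neighborhood $W$ satisfies (a), there are $(u^k,y^k)\to(\ox,\omu)$ with $f(u^k)<L(u^k,y^k)$. Put $p^k=R(u^k)$. For large $k$, the mean value theorem and \eqref{onM} give a point $\xi^k\in[p^k,u^k]$ with
$$
f(u^k)<L(u^k,y^k)=f(p^k)+\la\nabla_xL(\xi^k,y^k),u^k-p^k\ra.
$$
This is \eqref{flat} with $g^k=\nabla_xL(\xi^k,y^k)\to\ov$. Lemma~\ref{lem:sharp} shows that $u^k\in\M$ for large $k$. Then $f(u^k)=L(u^k,y^k)$ by \eqref{onM}, a contradiction. This proves (a).

Next, let $(u^k,v^k)\to(\ox,\ov)$ in $\gph\sub f$ and put $p^k=R(u^k)$. Inequality \eqref{prox} for the pair $(u^k,v^k)$, evaluated at $p^k$, is \eqref{flat} with $g^k=v^k+\frac\rho2(u^k-p^k)\to\ov$. Hence $u^k\in\M$ for large $k$. Consequently, on a small open neighborhood $U$ of $(\ox,\ov)$, every $(x,v)\in\gph\sub f$ has $x\in\M$ and satisfies \eqref{mult}. By continuity, we may also require $(x,\Lambda(x,v))\in W$ on $U$. This proves the ``only if'' part of (b). The ``if'' part is \eqref{touch} for $h=L(\cdot,\mu)$, which applies by (a) and \eqref{onM}.
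\end{proof}

We can now prove the theorem of Hang and Sarabi.

\begin{Theorem}[strict twice epi-differentiability]\label{thm:main}
Let Assumption~{\rm\ref{ass}} hold. For every $(x,v)\in\gph\sub f$ close enough to $(\ox,\ov)$, we have $x\in\M$, the equation $\nabla\Phi(x)^*\mu=v-\nabla\hf(x)$ has a unique solution $\mu$, and
\begin{enumerate}
\item $\sub f$ is strictly proto-differentiable at $x$ for $v$, with
\begin{equation}\label{Df}
D(\sub f)(x,v)(w)=\begin{cases}\nabla^2_{xx}L(x,\mu)w+N_\M(x)&\text{if } w\in T_\M(x),\\ \emptyset&\text{otherwise};\end{cases}
\end{equation}
\item $f$ is strictly twice epi-differentiable at $x$ for $v$, with
\begin{equation}\label{d2f}
\d^2f(x,v)(w)=\nabla^2_{xx}L(x,\mu)(w,w)+\delta_{T_\M(x)}(w),\qquad w\in\X.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $U$ and $W$ from Proposition~\ref{prop:L}. Fix $(x,v)\in U\cap\gph\sub f$ and arbitrary sequences as in \eqref{seq}. All statements below are meant for large $k$. By Proposition~\ref{prop:L}(b), the points $x$ and $x^k$ lie in $\M\cap\O'$, and
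$$
v=\nabla_xL(x,\mu),\qquad v^k=\nabla_xL(x^k,\mu^k),\qquad(x^k,\mu^k)\to(x,\mu)\in W,
$$
where $\mu=\Lambda(x,v)$ and $\mu^k=\Lambda(x^k,v^k)$. Write $H=\nabla^2_{xx}L(x,\mu)$ and $A=\nabla\Phi(x)$, so that $T_\M(x)=\ker A$ and $N_\M(x)=\rge A^*$. For each $w\in\ker A$, Lemma~\ref{lem:R}(b) and \eqref{T1} show that
\begin{equation}\label{rec}
\widetilde w^k:=\frac{R(x^k+t_kw)-R(x^k)}{t_k}\to w\quad\text{and}\quad x^k+t_k\widetilde w^k\in\M.
\end{equation}

To prove (a), we show that the sets $G^k:=G_{t_k}(x^k,v^k)$ converge to
$$
G:=\{(w,Hw+A^*\eta)\mid w\in\ker A,\ \eta\in\R^m\},
$$
which is the graph of the right-hand side of \eqref{Df}. Whenever $(w^k,\eta^k)\to(w,\eta)$, formula \eqref{T1} for $\nabla_xL$ gives
\begin{equation}\label{first}
\frac{\nabla_xL(x^k+t_kw^k,\mu^k+t_k\eta^k)-v^k}{t_k}\to Hw+A^*\eta.
\end{equation}
Given $w\in\ker A$ and $\eta\in\R^m$, let $z^k$ be the quotient in \eqref{first} for $w^k=\widetilde w^k$ and $\eta^k=\eta$. Since $U$ and $W$ are open, \eqref{rec} and Proposition~\ref{prop:L}(b) give $(\widetilde w^k,z^k)\in G^k$. These points converge to $(w,Hw+A^*\eta)$.

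Conversely, let $(w^k,z^k)\in G^k$ converge to $(w,z)$ along a subsequence. By Proposition~\ref{prop:L}(b), we have $\Phi(x^k+t_kw^k)=0=\Phi(x^k)$, and $z^k$ is the quotient in \eqref{first} for
$$
\eta^k=\frac{\Lambda(x^k+t_kw^k,v^k+t_kz^k)-\Lambda(x^k,v^k)}{t_k}.
$$
Applying \eqref{T1} to $\Phi$ and to $\Lambda$, we find that $Aw=0$ and that $\eta^k$ converges to some $\eta$. By \eqref{first}, $z=Hw+A^*\eta$, so $(w,z)\in G$. This proves (a).

To prove (b), note that $L(x^k,\mu^k)=f(x^k)$ and that the full gradient of $L$ at $(x^k,\mu^k)$ is $(v^k,\Phi(x^k))=(v^k,0)$. Let $w^k\to w$ in $\X$ and let $\eta\in\R^m$. Proposition~\ref{prop:L}(a), followed by \eqref{T2} for $L$ in the directions $(w^k,\eta)$, gives
\begin{equation}\label{second}
\begin{aligned}
\Delta^2_{t_k}f(x^k,v^k)(w^k)&\ge\frac{L(x^k+t_kw^k,\mu^k+t_k\eta)-L(x^k,\mu^k)-t_k\la v^k,w^k\ra}{\frac12t_k^2}\\
&\to\la Hw,w\ra+2\la\eta,Aw\ra.
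\end{aligned}
\end{equation}
Taking the supremum over $\eta$, we get
$$
\liminf_{k\to\infty}\Delta^2_{t_k}f(x^k,v^k)(w^k)\ge\la Hw,w\ra+\delta_{\ker A}(w).
$$
This is the first condition in \eqref{epi} for the right-hand side of \eqref{d2f}. The second condition is trivial if $w\notin\ker A$. If $w\in\ker A$, take $w^k=\widetilde w^k$. By \eqref{rec} and \eqref{onM}, the inequality in \eqref{second} is then an equality, so the quotients converge to $\la Hw,w\ra$. This proves (b).
\end{proof}

Bounding second subderivatives from below by Lagrangians is a classical device for convex composite functions; see \cite[Chapter~13]{rw}. There the bound comes from convexity of the outer function. Proposition~\ref{prop:L}(a) supplies such a bound without a composite structure. Because it holds on an open set, the proof treats moving base points and all nearby pairs $(x,v)$ at once. In particular, we never need to verify the hypotheses again at $(x,v)$, which is the role of the stability statements in \cite[Propositions~3.6, 3.7, and~3.9]{HaS24}.

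\begin{Remark}[other routes]
Part (a) can also be read off from the known fact that $\gph\sub f$ is locally a $\C^1$-smooth manifold; see \cite{LeZ13,LeL18}. Our proof of (a) amounts to computing its tangent space. To obtain (b) from (a), however, one calls on the equivalence between strict proto-differentiability and strict twice epi-differentiability in \cite[Corollary~4.3]{pr2}, and then recovers $\d^2f(x,v)$ from its subdifferential. A further route, described in \cite[Remark~3.11]{HaS24} for prox-bounded functions, combines smoothness of the proximal mapping \cite[Theorem~28]{DHM06} with its characterization in \cite{pr2,HaS23}. It does not by itself give \eqref{d2f}. In the proof above, estimate \eqref{second} takes the place of these results, and (b) does not depend on (a).
\end{Remark}

\begin{Remark}[role of the hypotheses]\label{rem:hyp}
We did not invoke Definition~\ref{def:ps}(b). From Definition~\ref{def:ps}(d) we used only inner semicontinuity, and only for subgradients near $\ov$. Subdifferential continuity served only to remove the restriction $f(x)\le f(\ox)+\epsilon$ from \eqref{prox}. If it is not assumed, put
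$$
\Gamma=\{(x,v)\in\gph\sub f\mid f(x)\le f(\ox)+\epsilon\}
$$
and choose $\O$ so that $\hf<f(\ox)+\epsilon$ on $\O$. Every $(x,v)\in\gph\sub f$ with $x\in\M\cap\O$ then lies in $\Gamma$, and the proofs above apply with $\Gamma$ in place of $\gph\sub f$. Hence, at all $(x,v)\in\Gamma$ near $(\ox,\ov)$, assertion (a) holds for the mapping whose graph is $\Gamma$. Assertion (b) holds at these pairs for $f$ itself, since the requirement $f(x^k)\to f(x)$ in its definition forces $(x^k,v^k)\in\Gamma$ for large $k$.
\end{Remark}

The possibility of dropping subdifferential continuity is mentioned in \cite[Remark~3.8]{HaS24}. The last example shows that a localization such as $\Gamma$ is then needed.

\begin{Example}[failure without localization]
Define $f:\R\to\R$ by $f(0)=0$ and $f(x)=1$ for $x\ne0$. Then $\sub f(0)=\R$, and $f$ is $\C^2$-partly smooth at $0$ relative to $\M=\{0\}$. It is prox-regular at $0$ for $0$, with $\epsilon=\frac12$ and $\rho=0$, but it is not subdifferentially continuous there. The graph of $\sub f$ is the union of the two coordinate axes. Thus $D(\sub f)(0,0)(1)=\{0\}$ although $1\notin T_\M(0)$, and \eqref{Df} fails for $\sub f$ itself.
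\end{Example}

\end{document}
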